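\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\def\rset{\mathbb R}
\def\PP{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\I{\mathsf{I}}
\def\Id{\mathbb{I}}
\def\Cg{\mathsf{C}}
\def\Ev{\mathcal{E}}
\def\M{\mathcal{M}}
\def\N{\mathbf{N}}
\def\rmd{\mathrm{d}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Thresholded SBL beyond orthogonal designs]{Thresholded sparse Bayesian learning beyond orthogonal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{ya15} proved that hard-thresholded sparse Bayesian learning (SBL) estimates an $s$-sparse regression vector with error $\sigma\sqrt{s\log(p)/n}$ when the design is orthogonal, which forces the number $p$ of regressors to be at most the sample size $n$. We show that the same estimator, with a data-driven threshold, attains the minimax rate $\sigma\sqrt{s\log(ep/s)/n}$ for a class of correlated Gaussian designs, as soon as $n$ exceeds a constant multiple of $s\log(ep/s)$. Thus $p$ may be exponential in $n$. With a threshold of order $\log p$, and $n$ at least of order $s\log p$, the support is recovered when the non-zero coefficients exceed a constant multiple of $\sigma\sqrt{\log(p)/n}$. The results hold for every global maximizer of the unmodified marginal likelihood. We also construct non-random designs with bounded condition number on which the estimator fails.
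\end{abstract}

\maketitle

\section{Introduction}

Sparse Bayesian learning (SBL, \cite{tipping01}) gives each regression coefficient a centered Gaussian prior with its own variance, and estimates these variances by maximizing the marginal likelihood. Many of the estimated variances vanish, so the method selects variables. Its statistical theory is far less developed than that of the lasso (see e.g. \cite{bickel09,bellec18}), because the objective is neither concave nor separable across coordinates.

The noiseless problem was studied by \cite{wipf04}. In the noisy problem with an orthogonal design, \cite{ya15} showed that SBL keeps about a third of the irrelevant variables, and proposed to hard-threshold the estimated variances. Their main theorem bounds the squared error of the resulting estimator by a multiple of $\sigma^2s\log(p)/n$. Here $n$ is the sample size, $p$ the number of regressors, $s$ the number of non-zero coefficients and $\sigma^2$ the noise variance. They deduced sign recovery for coefficients larger than a multiple of $\sigma\sqrt{s\log(p)/n}$, and asked which non-orthogonal designs admit such results. \cite{rudy20} computed false positive and false negative rates for several thresholded and regularized versions of SBL, again under orthogonality. \cite{aravkin13} studied the mean squared error for orthogonal designs and, in a large-sample limit, for correlated ones. The closest work with $p>n$ that we know of is \cite{xiao26}. It describes the limiting law of a typical coordinate of a stationary point, for i.i.d. Gaussian designs with $p$ proportional to $n$, assuming that the selected branch of stationary points is bounded and non-degenerate. It does not give a sparse estimation rate or control the largest coordinate error.

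We prove non-asymptotic guarantees for the estimator of Yee and Atchad\'e when $p$ may be much larger than $n$, with no assumption on the shape of the likelihood. The rows of the design are Gaussian, with a covariance matrix that has bounded norm and whose inverse has bounded absolute row sums. Non-random designs with such a Gram matrix, which include the orthogonal ones, are covered too. We obtain the squared error $\sigma^2s\log(ep/s)/n$ without knowledge of $s$. This is the minimax rate (\cite{raskutti11,verzelen12}), known to be attained by convex methods such as Slope (\cite{bellec18}). For support recovery we remove the factor $\sqrt s$ from the signal strength condition. Finally, we show that the eigenvalue conditions of lasso theory are not sufficient for thresholded SBL.

The difficulty is that SBL acts as a weighted lasso (\cite{wipf08}) whose weights lie below the usual level by a factor of order at least $\sqrt{\log p}$. The penalty does not dominate the noise, so the standard arguments for penalized estimators do not apply. One has to prove that the fitted noise is spread over many small coefficients. Thresholding an overfitted estimator has been studied for basis pursuit (\cite{saligrama08,descloux18}), where the problem is convex.

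Section \ref{sec:main} defines the estimators and states the assumptions. The coordinatewise bound on SBL is in Section \ref{sec:coord}, the results on thresholding are in Section \ref{sec:thres}, and the counterexample is in Section \ref{sec:counter}. Section \ref{sec:conclusion} lists some open questions, and Section \ref{sec:proofs} contains the proofs.

\section{Sparse Bayesian learning with a non-orthogonal design}\label{sec:main}

We observe a matrix $X\in\rset^{n\times p}$ with columns $x_1,\ldots,x_p$, and
\begin{equation}\label{model}
Y=X\beta_\star+\epsilon .
\end{equation}
Fix a working noise variance $\sigma^2>0$. For $\gamma\in\Theta\eqdef[0,\infty)^p$ write $\Gamma=\mathrm{diag}(\gamma)$ and $\I_\gamma=\{j:\gamma_j>0\}$. Under the prior $\N(0,\Gamma)$, the marginal log-likelihood (up to a constant) and the posterior mean are
\begin{align*}
\ell(\gamma)&=-\tfrac12\log\det(\sigma^2\Id+X\Gamma X')-\tfrac12Y'(\sigma^2\Id+X\Gamma X')^{-1}Y,\\
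\mu(\gamma)&=\Gamma X'(\sigma^2\Id+X\Gamma X')^{-1}Y.
\end{align*}
Let $\hat\gamma$ be any maximizer of $\ell$ over $\Theta$. One exists when the columns of $X$ are non-zero, since then $\ell\to-\infty$ at infinity. The SBL estimator is $\hat\beta\eqdef\mu(\hat\gamma)$. Given a threshold $z_\star$, the estimator of \cite{ya15} is
\begin{equation}\label{thres}
\tilde\beta\eqdef\mu(\tilde\gamma),\qquad\mbox{where}\quad
\tilde\gamma_j\eqdef\hat\gamma_j\mathbf 1_{\{\lambda_j>z_\star\}},\quad
\lambda_j\eqdef\frac{\hat\gamma_j\|x_j\|^2}{\sigma^2}.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean or the operator norm. We fix a constant $M\geq1$ and make two assumptions.

\begin{assumption}\label{A1}
Model (\ref{model}) holds with $\epsilon\sim\N(0,\sigma_\star^2\Id)$ independent of $X$. The vector $\beta_\star$ is non-random, and its support $S$ satisfies $|S|\leq s$ for an integer $1\leq s\leq p$. The working variance is non-random and $M^{-1}\leq\sigma_\star^2/\sigma^2\leq M$.
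\end{assumption}

\begin{assumption}\label{A2}
There is a positive definite matrix $\Sigma$ with unit diagonal such that
\[\|\Sigma\|\leq M,\qquad\max_j\sum_{k=1}^p|(\Sigma^{-1})_{jk}|\leq M,\]
and either (a) the rows of $X$ are independent $\N(0,\Sigma)$ vectors, or (b) $X$ is non-random and $X'X/n=\Sigma$.
\end{assumption}

The eigenvalues of $\Sigma$ then lie in $[M^{-1},M]$. The row sum condition is familiar from work on the debiased lasso (\cite{javanmard18}). It allows strong correlations: $\Sigma_{jk}=\rho^{|j-k|}$ satisfies H\ref{A2} for every $|\rho|<1$, with $M=(1+|\rho|)/(1-|\rho|)$. Case (a) puts no restriction on $p$ and is the main subject of the paper. Case (b) is much easier. It contains the orthogonal designs after normalization of the columns, which does not change the scores $\lambda_j$.

In the statements below $K_0,K_1,C,c$ are positive constants that depend only on $M$, and the conclusions hold simultaneously for all maximizers $\hat\gamma$.

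\subsection{Coordinatewise behavior of $\hat\beta$ and $\hat\gamma$}\label{sec:coord}

Our first result says that, above the level $\sigma\sqrt{\log(e+p/n)/n}$, the errors of SBL obey the same kind of bound as $p$ Gaussian variables with variance of order $\sigma^2/n$.

\begin{theorem}\label{thm1}
Assume H\ref{A1}-\ref{A2}. Let $z\geq K_1\log(e+p/n)$ satisfy $sz\leq n$, and let $t\geq pe^{-cz}$. Then, with probability at least $1-Ce^{-c\min(t,n)}$,
\begin{equation}\label{thm1a}
\sum_{j=1}^p\Big(\frac n{\sigma^2}(\hat\beta_j-\beta_{\star,j})^2-z\Big)_+\leq t,
\end{equation}
and
\begin{equation}\label{thm1b}
\hat\beta_j^2\leq\hat\gamma_j\leq\hat\beta_j^2+\frac{\sigma^2z}n,\qquad1\leq j\leq p.
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{proof:thm1}.\end{proof}

No upper or lower bound on the non-zero coefficients is required. In case (a) the proof has two parts. We first bound the maximum of $\ell$ from both sides, precisely enough to show that $\|\hat\beta-\beta_\star\|=O(\sigma)$ and to bound the posterior covariance. We then remove the penalty from a set $J$ of coordinates. A linear functional of the error of the resulting estimator is conditionally Gaussian. Integrating this fact along a family of tilted problems shows that the objective grows quadratically in that functional, and the growth exceeds what the penalty on $J$ can repay. Conditioning on the left-out columns is borrowed from leave-one-out analysis (\cite{elkaroui13,javanmard18}), and the integration along a path is in the spirit of the Maurey--Pisier proof of Gaussian concentration (\cite{pisier86}). We never need the solutions of two neighboring problems to be close.

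\subsection{The thresholded estimator and its statistical properties}\label{sec:thres}

Besides a fixed threshold we consider a step-up rule of the type analyzed by \cite{abramovich06} for Gaussian sequences. Given $K>0$, put $z_k\eqdef K\log(ep/k)$, and order the scores as $\lambda_{(1)}\geq\cdots\geq\lambda_{(p)}$. Let $\hat k$ be the largest $k\leq\min(n,p)$ such that $\lambda_{(k)}>z_k$, with $\hat k=1$ if there is none.

\begin{theorem}\label{thm2}
Assume H\ref{A1}-\ref{A2}.
\begin{enumerate}
\item If $z_\star\geq K_0\log(ep/s)$ is non-random and $sz_\star\leq n$, then with probability at least $1-Ce^{-csz_\star}$,
\[|\I_{\tilde\gamma}|\leq2s\qquad\mbox{and}\qquad\|\tilde\beta-\beta_\star\|^2\leq C\,\frac{\sigma^2sz_\star}n.\]
\item If $z_\star=z_{\hat k}$ with $K\geq K_0$, and $Ks\log(ep/s)\leq n$, then with probability at least $1-C(ep/s)^{-cKs}$,
\[|\I_{\tilde\gamma}|\leq2s\qquad\mbox{and}\qquad\|\tilde\beta-\beta_\star\|^2\leq CK\,\frac{\sigma^2s\log(ep/s)}n.\]
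\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{proof:thm2}.\end{proof}

With $z_\star$ of order $\log p$, part (1) is the bound of \cite{ya15} without orthogonality. The failure probability is $Cp^{-cs}$, where theirs contains a term $e^{-s}$. The same threshold gives variable selection.

\begin{corollary}\label{coro}
Assume H\ref{A1}-\ref{A2}, and let $z_\star\geq K_0\log(ep)$ be non-random with $sz_\star\leq n$. With probability at least $1-Ce^{-cz_\star}$,
\[\|\hat\beta-\beta_\star\|_\infty\leq\sigma\sqrt{\frac{z_\star}n}\qquad\mbox{and}\qquad
\Big\{j:|\beta_{\star,j}|\geq C\sigma\sqrt{\frac{z_\star}n}\Big\}\subseteq\I_{\tilde\gamma}\subseteq S.\]
In particular, if $\min_{j\in S}|\beta_{\star,j}|\geq C\sigma\sqrt{z_\star/n}$, then on this event $\I_{\tilde\gamma}=S$, and $\hat\beta_j$ has the sign of $\beta_{\star,j}$ for every $j\in S$.
\end{corollary}
\begin{proof}See Section \ref{proof:coro}.\end{proof}

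\begin{remark}
The constant $K_0$ is large and we have not tried to compute it. For orthogonal designs \cite{ya15} allow $z_\star=c_0\log p$ with any $c_0>2$, and we do not recover that range. On the other hand we do not need to know $\sigma_\star^2$. Take any estimate that is within a constant factor of $\sigma_\star^2$ with high probability, and round it to a power of two. On that event it takes a bounded number of values, so the results apply by a union bound.
\end{remark}

\subsection{A well-conditioned design on which thresholding fails}\label{sec:counter}

It is natural to hope that H\ref{A2} can be replaced by a restricted eigenvalue condition (\cite{bickel09}). It cannot, even if all the eigenvalues of $X'X/n$ are bounded above and below.

\begin{proposition}\label{prop}
There are absolute constants $M_0,C,c>0$ with the following property. For all $z\geq1$ and $n\geq Cz$ there is a non-random design with $p\leq n$, for which $X'X/n$ has unit diagonal and eigenvalues in $[M_0^{-1},M_0]$, and the following holds when $\beta_\star=0$ and $\epsilon\sim\N(0,\sigma^2\Id)$. With probability at least $1-e^{-cn/z}$, for every maximizer $\hat\gamma$ and every $z_\star\in[1,z]$,
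\[|\I_{\tilde\gamma}|\geq\frac{cn}z\qquad\mbox{and}\qquad\|\tilde\beta-\beta_\star\|^2\geq\frac{c\sigma^2}z.\]
\end{proposition}
\begin{proof}See Section \ref{proof:prop}.\end{proof}

For a logarithmic threshold the squared error on this design is at least of order $\sigma^2/\log n$, while that of the lasso is $O(\sigma^2\log(n)/n)$.

\section{Conclusion}\label{sec:conclusion}

Thresholded SBL is minimax rate optimal and recovers the support for a class of correlated Gaussian designs, with $p$ up to exponential in $n$. Eigenvalue bounds on a fixed design do not suffice for either property.

Several questions remain. For Gaussian designs our results concern global maximizers of the likelihood, and we do not know whether they hold for the limit of the EM algorithm. The proof uses the Gaussian law of the rows in an essential way. We also do not know whether the row sum condition on $\Sigma^{-1}$ is needed for random designs, or what the smallest admissible constant in the threshold is.

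\section{Proofs}\label{sec:proofs}

\subsection{Notation}\label{sec:notation}

The constants $C,c>0$ depend only on $M$ and may change from line to line. We write $\|w\|_0$ for the number of non-zero entries of $w$, and $w_T$ for the restriction of $w$ to $T$, padded with zeros when needed. Rescale by
\[A=X/\sqrt n,\qquad y=Y/\sigma,\qquad\theta=\sqrt n\beta_\star/\sigma,\qquad\hat\theta=\sqrt n\hat\beta/\sigma,\qquad\tilde\theta=\sqrt n\tilde\beta/\sigma,\]
and from now on measure $\gamma$ in units of $\sigma^2/n$. The columns of $A$ are denoted by $a_j$, so that $\lambda_j=\hat\gamma_j\|a_j\|^2$, and $A_T$ is the matrix of the columns indexed by $T$. Put $\Cg_\gamma=\Id+A\Gamma A'$ and $\Phi_z(h)=\sum_j(h_j^2-z)_+$.

We use the conventions $0/0=0$ and $b^2/0=\infty$ for $b\neq0$. The ridge regression identity is
\begin{equation}\label{ridge}
x'\Cg_\gamma^{-1}x=\min_{b\in\rset^p}\Big\{\|x-Ab\|^2+\sum_j\frac{b_j^2}{\gamma_j}\Big\}.
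\end{equation}
It shows, as in \cite{wipf08}, that the pairs $(\hat\gamma,\hat\theta)$ are the minimizers of
\[G(\gamma,b)\eqdef\log\det\Cg_\gamma+\sum_j\frac{b_j^2}{\gamma_j}+\|y-Ab\|^2.\]
Suppose that $\gamma$ minimizes $G(\cdot,b)$ for some fixed $b$, and write $\I=\I_\gamma$. Then $b_j=0$ off $\I$, and $b_j^2=\gamma_j^2a_j'\Cg_\gamma^{-1}a_j$ on $\I$. By the Woodbury identity,
\begin{equation}\label{stat}
\gamma_j=b_j^2+V_{jj}\quad(j\in\I),\qquad V=(A_\I'A_\I+\Gamma_\I^{-1})^{-1}.
\end{equation}
In particular $\gamma_j\geq b_j^2$ for all $j$. Finally, the Cauchy--Schwarz inequality gives $(1+\sqrt\alpha|x|)^2\leq(1+\alpha a)(1+x^2/a)$, and hence
\begin{equation}\label{cs}
2\log(1+\sqrt\alpha|x|)\leq\log(1+\alpha a)+\frac{x^2}a,\qquad\alpha>0,\ a\geq0,\ x\in\rset.
\end{equation}

We use three published results. In the first two, $Z$ is an $n\times k$ standard Gaussian matrix with $k\leq n$.
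\begin{itemize}
\item[(F1)] The singular values of $Z$ lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (\cite{davidson01}, Theorem II.13).
\item[(F2)] If $k\geq2$, the least singular value of $Z$ is at most $x\sqrt n$ with probability at most $\big(enx/(n-k+1)\big)^{n-k+1}$ (\cite{halko11}, Proposition A.3, after Chen and Dongarra).
\item[(F3)] If $H$ is symmetric with zero diagonal and $l\geq1$ is an integer, the indices can be split into at most $(6l)^4$ sets $T$ with $\|H_{TT}\|\leq\|H\|/l$ (\cite{marcus15}, Theorem 6.1).
\end{itemize}

\subsection{Proof of Theorem \ref{thm1}}\label{proof:thm1}

We have to show that $\Phi_z(\hat\theta-\theta)\leq t$, and that $V_{jj}\leq z$ in (\ref{stat}) at $\hat\gamma$.

\subsubsection{Non-random designs}
Assume H\ref{A2}(b). Then $\|V\|\leq M\leq z$. Let $r=y-A\hat\theta=\Cg_{\hat\gamma}^{-1}y$. The partial derivatives of $\ell$ at $\hat\gamma$ are non-positive, so $(a_j'r)^2\leq a_j'\Cg_{\hat\gamma}^{-1}a_j\leq1$. Moreover
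\[\hat\theta-\theta=\chi-\Sigma^{-1}A'r,\qquad\chi\eqdef\Sigma^{-1}A'\epsilon/\sigma,\]
and $\|\Sigma^{-1}A'r\|_\infty\leq M\leq\sqrt z/4$ for large $K_1$. Hence $\Phi_z(\hat\theta-\theta)\leq4f(\chi)^2$, where $f$ is the Euclidean distance to the cube $[-\sqrt z/4,\sqrt z/4]^p$. The vector $\chi$ is centered Gaussian with covariance of norm at most $M^2$. So $\PE f(\chi)^2\leq Cpe^{-2cz}$ for some $c>0$, and this is at most $t/16$ for large $K_1$. Since $f$ is $1$-Lipschitz, Gaussian concentration gives $\PP[f(\chi)>\sqrt t/2]\leq e^{-t/(32M^2)}$.

\subsubsection{Gaussian designs: a good event}
In the rest of Section \ref{proof:thm1} we assume H\ref{A2}(a). Define
\[L=\max\{L_0,\log(p/n)\},\qquad m=\frac nL,\qquad d=\Big\lceil\frac m2\log L\Big\rceil,\qquad\kappa=\frac dn,\]
where $L_0$ is a large constant depending only on $M$. With $K\eqdef K_1/L_0$, the hypotheses give $z\geq KL$ and $1\leq s\leq m/K$. The constant $K\geq1$ is chosen last, and $C,c$ do not depend on it. For $L_0$ large,
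\begin{equation}\label{scales}
10m\leq d\leq\frac n{100},\quad\frac{4d^2}m\leq n,\quad\Big|d\log L-\frac{2d^2}m\Big|\leq2d,\quad\frac1L\leq\frac{\log L}{2L}\leq\kappa\leq\frac{\log L}L.
\end{equation}

We treat the noise as an extra column $a_0=\epsilon/(\sigma\sqrt n)$. The matrix $\bar A=[a_0,A]$ has independent $\N(0,\bar\Sigma/n)$ rows, where $\bar\Sigma=\mathrm{diag}(\sigma_\star^2/\sigma^2,\Sigma)$ has eigenvalues in $[M^{-1},M]$. Vectors of $\rset^p$ are embedded in $\rset^{p+1}$ with coordinate $0$ equal to zero. With $\xi=(\sqrt n,0,\ldots,0)$,
\[y-Ab=\bar Aw(b),\qquad w(b)\eqdef\xi+\theta-b.\]

\begin{lemma}\label{lem:event}
There is an event $\Ev$ of probability at least $1-Ce^{-n}$ on which the following hold.
\begin{itemize}
\item[(E1)] $\|\bar Aw\|^2\leq C(1+k/m)\|w\|^2$ whenever $\|w\|_0\leq k\leq n$.
\item[(E2)] $\|\bar Aw\|\geq ce^{-k/m}\|w\|$ whenever $\|w\|_0\leq k\leq2d$.
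\item[(E3)] $\det(A_T'A_T)\geq c^{|T|}$ whenever $T\subseteq\{0,\ldots,p\}$ and $|T|\leq n/2$.
\item[(E4)] There is $g\in\rset^p$ with $g_S=0$, $\|g\|_0\leq d$, $\|g\|^2\leq Cn$, and
\[\|\bar A(\xi-g)\|^2\leq Cd,\qquad2\sum_j\log(1+|g_j|)\leq\frac{d^2}m+Cd.\]
\end{itemize}
\end{lemma}
\begin{proof}
For $k\leq n$ the number of supports of size $k$ is at most $(2ep/k)^k\leq e^{kL+2n}$. So (E1) follows from (F1), with $x^2=2kL+8n$, and a union bound.

For $2\leq k\leq2d$ and $x=ce^{-k/m}$ with $c$ small, the probability in (F2) is at most $(2ec)^{n/2}e^{-kL+k^2/m}$. Since $k^2/m\leq n$, a union bound gives (E2). The case $k=1$ follows from $k=2$.

For $|T|=k\leq n/2$, the ratio $\det(A_T'A_T)/\det\bar\Sigma_{TT}$ is a product of $k$ independent variables $\chi^2_l/n$ with $l\geq n/2$. For $a=\lfloor n/8\rfloor$ we have $\PE(\chi_l^2/n)^{-a}=\prod_{i=1}^an/(l-2i)\leq4^a$. So the ratio is below $c^k$ with probability at most $(4c)^{ak}$. There are at most $(p+1)^k\leq e^{3nk}$ sets $T$, because $L\leq n$. This gives (E3).

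If $L=L_0$, then $n\leq Cd$ and (E4) holds with $g=0$. Suppose that $p=ne^L$. Apply (F3) to $\Sigma_{S^cS^c}-\Id$ with $l=\lceil ML\rceil$. We get a non-random $T\subseteq\{1,\ldots,p\}\setminus S$ with $|T|\geq pL^{-5}$ and $\|\Sigma_{TT}-\Id\|\leq1/L$. The matrix $F=A_T\Sigma_{TT}^{-1/2}$ has independent $\N(0,1/n)$ entries and is independent of $a_0$.

We approximate $\bar A\xi$ greedily by columns $f_j$ of $F$, as in the encoder of \cite{venkat14}. Choose $2d$ disjoint groups in $T$, each of size at least $e^LL^{-5}$. Let $L'=L-\sqrt L$, and define $\rho>0$ by $1-\rho^2=e^{-2L'/n}$. Start from $r=\bar A\xi$ and $g=0$, and visit the groups in turn. Call a column good if $\|f_j\|\geq1/2$ and $|f_j'r|\geq\rho\|f_j\|\|r\|$. If the current group has a good column, pick one, set $g_j=\mathrm{sign}(f_j'r)\rho\|r\|/\|f_j\|$, and replace $r$ by $r-g_jf_j$. Such a success multiplies $\|r\|^2$ by at most $1-\rho^2$. Stop after $d$ successes.

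Given the past, the cosine between $f_j$ and $r$ is independent of $\|f_j\|$ and has density at least $c\sqrt n(1-x^2)^{(n-3)/2}$. Substitute $1-x^2=e^{-2v/n}$, so that $x\leq\sqrt{2v/n}$, and integrate over $v\in[L',L'+1]$. This shows that a column is good with probability at least $ce^{-L'}/\sqrt L$. A group therefore fails with conditional probability at most $\exp(-ce^{\sqrt L}L^{-6})\leq e^{-3L}$. The probability of fewer than $d$ successes is at most $4^de^{-3Ld}\leq e^{-n}$.

Since $d\sqrt L/n\leq C$, on (E1) we have $\|r\|^2\leq Cne^{-2i/m}$ after $i\leq d$ successes. As $\rho^2\leq2L/n$, the next coefficient satisfies $g_j^2\leq CLe^{-2i/m}$. Thus $\|g\|^2\leq Cn$ and $\|\bar A\xi-Fg\|^2\leq Cm$. Also $Le^{-2i/m}\geq1$ for $i<d$, so by (\ref{scales}),
\[2\sum_j\log(1+|g_j|)\leq\sum_{i=0}^{d-1}\Big(\log L-\frac{2i}m+C\Big)\leq\frac{d^2}m+Cd.\]
Finally, the rows of $L(A_T-F)$ are independent centered Gaussian vectors with covariance of norm at most $1/n$. The proof of (E1) applies to this matrix, and gives $\|(A_T-F)g\|^2\leq CL^{-2}(1+d/m)n\leq Cd$.
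\end{proof}

The next lemma shows that the vector in (E4) is optimal up to $O(d)$.

\begin{lemma}\label{lem:profile}
On $\Ev$, for all $U\subseteq\{0,\ldots,p\}$ with $|U|\leq3m$ and all $w\neq0$,
\[\|\bar Aw\|^2+2\sum_{j\notin U}\log(1+|w_j|)\geq\frac{d^2}m+d\log\frac{\|w\|^2}n-Cd.\]
\end{lemma}
\begin{proof}
Let $u_1\geq u_2\geq\cdots$ be the numbers $|w_j|$, $j\notin U$, followed by zeros, and let $R_k=\sum_{j>k}u_j$. For $0\leq k<d$ write $w=w^{(1)}+w^{(2)}$, where $w^{(1)}$ keeps the coordinates in $U$ and the $k+\lceil m\rceil$ largest others. Cut $w^{(2)}$ into consecutive blocks of size $\lceil m\rceil$, as in \cite{candes06}. Each entry of a block is at most the average of the $\lceil m\rceil$ values $u_j$ preceding that block. So the norms of the blocks sum to at most $R_k/\sqrt m$. By (E1), both $\|w^{(2)}\|$ and $\|\bar Aw^{(2)}\|$ are at most $CR_k/\sqrt m$. Since $\|w^{(1)}\|_0\leq k+5m\leq2d$, (E2) gives a constant $c_0>0$ such that
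\[c_0e^{-k/m}\|w\|\leq\|\bar Aw\|+R_k/\sqrt m,\qquad0\leq k<d.\]
Put $v_j=c_0m^{-1/2}\|w\|e^{-j/m}$ for $1\leq j\leq d$, and $v_j=0$ for $j>d$. Then $\sum_{j>k}(u_j-v_j)\geq-\sqrt m\|\bar Aw\|$ for all $k\geq0$. The function $f(x)=2\log(1+x)$ is concave, and $f'(u_j)$ is non-decreasing in $j$ with values in $(0,2]$. Summation by parts gives
\[\sum_j\big(f(u_j)-f(v_j)\big)\geq\sum_jf'(u_j)(u_j-v_j)\geq-2\sqrt m\|\bar Aw\|\geq-m-\|\bar Aw\|^2.\]
It remains to use (\ref{scales}) in
\[\sum_jf(v_j)\geq\sum_{j=1}^d\log v_j^2=d\log\frac{c_0^2\|w\|^2}n+d\log L-\frac{d(d+1)}m.\qedhere\]
\end{proof}

\subsubsection{Points with a small objective value}
We now define the problems in which a set $J\subseteq\{1,\ldots,p\}$ with $|J|\leq m$ is left unpenalized. Split the rest of the signal into a strong and a weak part, and merge the weak part with the noise:
\[S_J=\{j\in S\setminus J:\theta_j^2>4z\},\quad W=S\setminus(J\cup S_J),\quad\nu=\xi+\theta_W,\quad U_J=\{0\}\cup S\cup J.\]
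Then $|U_J|\leq3m$ and $\|\nu\|^2\leq n+4sz\leq5n$. For $J\neq\emptyset$, let $\Pi_J$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}(A_J,\bar A\nu)$. Let $\Pi_\emptyset=\Id$. For $\gamma\in\Theta$ with $\gamma_J=0$, put
\begin{align*}
D_J(\gamma)&=\log\det(\Id+\Pi_JA\Gamma A'\Pi_J),\\
G_J(\gamma,b,w)&=D_J(\gamma)+\sum_{j\notin J}\frac{b_j^2}{\gamma_j}+\|\bar Aw\|^2,\qquad G_J(\gamma,b)=G_J(\gamma,b,w(b)).
\end{align*}
Note that $D_J(\gamma)\leq\log\det\Cg_\gamma$ and $G_\emptyset=G$. Define also
\begin{gather*}
\Theta_J=\{\gamma\in\Theta:\ \gamma_J=0,\ \gamma_j\geq\theta_j^2/4\mbox{ for }j\in S_J\},\\
E_J=\frac{d^2}m+2\sum_{j\in S\setminus J}\log(1+|\theta_j|),\qquad Q_\gamma^U(v)=\|\bar Av\|^2+\sum_{j\notin U}\frac{v_j^2}{\gamma_j}.
\end{gather*}

On $\Ev$ the value $E_J$ can be reached up to $O(d)$. For $|\alpha|\leq3$ let $b^\alpha=\theta+\alpha\theta_W+(1+\alpha)g$, and let $\gamma_j^\alpha=(b_j^\alpha)^2\mathbf 1_{\{j\notin J\}}$. Then $\gamma^\alpha\in\Theta_J$ and $w(b^\alpha)+\alpha\nu=(1+\alpha)(\xi-g)$. Hadamard's inequality gives $D_J(\gamma)\leq\sum_j\log(1+\gamma_j\|a_j\|^2)$. Since $b^\alpha$ has at most $s+d$ non-zero entries, (E1) and (E4) yield
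\begin{equation}\label{upper}
G_J(\gamma^\alpha,b^\alpha,w(b^\alpha)+\alpha\nu)\leq E_J+Cd.
\end{equation}

\begin{lemma}\label{lem:low}
Let $B\geq0$. On $\Ev$, suppose that $\gamma_J=0$, that $w_j=-b_j$ for $j\notin U_J$, and that
\[\|w\|\geq\sqrt n/2,\qquad\|b-\theta\|\leq11\|w\|,\qquad G_J(\gamma,b,w)\leq E_J+Bd.\]
Then, with constants depending only on $M$ and $B$, we have $\|w\|^2\leq Cn$, $\|\bar Aw\|^2\leq Cd$, and
\begin{equation}\label{coercive}
Q_\gamma^U(v)\geq c\kappa\|v\|^2\qquad\mbox{for all }v\in\rset^{p+1}\mbox{ and all }U\supseteq U_J\mbox{ with }|U|\leq3m.
\end{equation}
\end{lemma}
\begin{proof}
We first show that, for some $c_0\in(0,1)$,
\begin{equation}\label{minor}
\det(A_T'\Pi_JA_T)\geq c_0^{|T|+m}\qquad\mbox{for }T\subseteq\{1,\ldots,p\}\setminus J,\ |T|\leq n/4.
\end{equation}
For $J=\emptyset$ this follows from (E3). Otherwise the left side is the Gram determinant of $(A_{T\cup J},\bar A\nu/\sqrt n)$ divided by that of $(A_J,\bar A\nu/\sqrt n)$. The denominator is at most $C^{|J|+1}$. The numerator is at least $\det(A_{T\cup J}'A_{T\cup J})$ times the squared distance from $a_0$ to the span of $A_{T\cup J\cup S}$. That squared distance is itself a ratio of Gram determinants, and is at least $c^{|T|+|U_J|}$ by (E3) and Hadamard's inequality. This proves (\ref{minor}).

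Expanding in principal minors, we get
\[e^{D_J(\gamma)}=\sum_T\det(A_T'\Pi_JA_T)\prod_{j\in T}\gamma_j\geq c_0^m\sum_{|T|\leq n/4}\prod_{j\in T}c_0\gamma_j.\]
Let $\Lambda\geq1$ be the smallest number such that $\alpha=c_0/\Lambda$ satisfies $\sum_j\pi_j\leq n/8$, where $\pi_j=\alpha\gamma_j/(1+\alpha\gamma_j)$. Let $N$ be a sum of independent Bernoulli$(\pi_j)$ variables. The last sum equals
\[\prod_j(1+\alpha\gamma_j)\ \PE\big[\Lambda^N\mathbf 1_{\{N\leq n/4\}}\big].\]
If $\Lambda=1$, the expectation is at least $1/2$ by Markov's inequality. If $\Lambda>1$, then $\PE N=n/8$, and the expectation is at least $\Lambda^{n/16}/2$ by Chebyshev's inequality. In both cases
\[D_J(\gamma)\geq\sum_j\log(1+\alpha\gamma_j)+\frac n{16}\log\Lambda-Cm.\]
Put $\Delta=D_J(\gamma)-\sum_{j\in S}\log(1+\gamma_j)-d^2/m$, and let $U$ be as in (\ref{coercive}). For $j\in S$ use $\log(1+\alpha\gamma_j)\geq\log(1+\gamma_j)+\log\alpha$. For $j\notin U$ use (\ref{cs}). Then apply Lemma \ref{lem:profile} to $\sqrt\alpha v$, noting that $\alpha\leq1$. The total loss due to $\alpha$ is at most $(s+d)\log(\Lambda/c_0)\leq\frac n{16}\log\Lambda+Cd$. Hence
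\begin{equation}\label{lower}
\Delta+Q_\gamma^U(v)\geq d\log\frac{\|v\|^2}n-Cd\qquad\mbox{for all }v\neq0.
\end{equation}

Now let $\rho=4\|w\|^2/n\geq1$. By (\ref{cs}) with $\alpha=1$ and $a=L\rho$,
\[2\sum_{j\in S}\log(1+|b_j-\theta_j|)\leq s\log(1+L\rho)+\frac{\|b-\theta\|^2}{L\rho}\leq m\log\rho+Cd.\]
Using $1+|\theta_j|\leq(1+|b_j|)(1+|b_j-\theta_j|)$ and (\ref{cs}) again,
\[E_J\leq\frac{d^2}m+\sum_{j\in S\setminus J}\Big(\log(1+\gamma_j)+\frac{b_j^2}{\gamma_j}\Big)+m\log\rho+Cd.\]
The hypothesis on $G_J$ thus gives $\Delta+Q_\gamma^{U_J}(w)\leq m\log\rho+Cd$. Compare this with (\ref{lower}) at $v=w$. Since $d\geq10m$, we get $\rho\leq C$, and so
\begin{equation}\label{excess}
\Delta+Q_\gamma^{U_J}(w)\leq Cd.
\end{equation}
Subtracting (\ref{lower}) at $v=w/2$ gives $\frac34Q_\gamma^{U_J}(w)\leq Cd$, which bounds $\|\bar Aw\|^2$. Finally, (\ref{excess}) gives $\Delta\leq Cd$. By (\ref{lower}) there is then a constant $C'$ such that $Q_\gamma^U(v)\geq d$ whenever $\|v\|^2=C'n$. By homogeneity this is (\ref{coercive}).
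\end{proof}

Take $J=\emptyset$ and $\alpha=0$ in (\ref{upper}). We see that on $\Ev$, Lemma \ref{lem:low} applies with $w=w(b)$ to every pair such that $G(\gamma,b)\leq\min G+d$. We fix a constant $R\geq1$, depending only on $M$, such that all these pairs satisfy
\begin{equation}\label{defR}
M\|b-\theta\|\leq R\sqrt n.
\end{equation}
At $\hat\gamma$, (\ref{coercive}) gives $V^{-1}\succeq c\kappa\Id$. So $V_{jj}\leq CL\leq z$ for large $K$, which proves (\ref{thm1b}).

\subsubsection{Quadratic growth}
The next lemma is the main probabilistic step. Minima of $G_J$ are taken over $\Theta_J\times\rset^p$.

\begin{lemma}\label{lem:growth}
Fix $J$ with $1\leq|J|\leq m$, a unit vector $u$ supported on $J$, and $\tau\in[\sqrt L,R\sqrt n]$. On $\Ev$, outside an event of probability at most $Ce^{-c\tau^2}$, every $(\gamma,b)\in\Theta_J\times\rset^p$ with $\tau\leq u'\Sigma(\theta-b)\leq R\sqrt n$ satisfies
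\[G_J(\gamma,b)\geq\min G_J+c\kappa\tau^2.\]
\end{lemma}
\begin{proof}
\emph{Step 1: tilted problems.} Let $\zeta=\bar\Sigma u$, so that $\|\zeta\|\leq M$ and $\zeta'w(b)=u'\Sigma(\theta-b)$. Let $\psi_0=c_0/\sqrt n$, where the constant $c_0\leq1/R$ is so small that the bounds on $\|\zeta\|$, $\|\nu\|$ and $\|g\|$ imply $\psi_0\|\zeta\|(\|\nu\|+\|g\|)\leq1/2$. For $0\leq\psi\leq\psi_0$ and $0\leq x\leq R\sqrt n$, define
\[\tilde w(b)=w(b)+\psi\big(x-\zeta'w(b)\big)\nu,\qquad\M(\psi,x)=\min_{\gamma\in\Theta_J,\ b\in\rset^p}G_J(\gamma,b,\tilde w(b)).\]
Then $\M(0,x)=\min G_J$, and the tilt has no effect on vectors $b$ with $\zeta'w(b)=x$. Put $\mathsf N=\Id-\psi\nu\zeta'$ and $\omega=1-\psi\zeta'\nu$. We have $\|\mathsf N-\Id\|\leq1/2$, $\omega\in[1/2,3/2]$, $\psi x\leq1$, $\mathsf N\nu=\omega\nu$, and
\begin{equation}\label{tilt}
\tilde w(b)=\mathsf Nw(b)+\psi x\nu=\mathsf N\big(w(b)+\omega^{-1}\psi x\nu\big).
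\end{equation}
Let $\Omega$ consist of the columns of $\mathsf N$ indexed by $J$, and let $\mathsf B=\bar A\Omega$. The columns of $\Omega$ are supported on $U_J$, so $\mathsf B'\mathsf B\succeq c\Id$ on $\Ev$ by (E2). The objective is lower semicontinuous. It is coercive when $\mathsf B$ has full column rank and $\Pi_Ja_j\neq0$ for $j\in\{1,\ldots,p\}\setminus J$. This holds on $\Ev$ by (\ref{minor}), and almost surely for each fixed $\psi$. So the minimum is attained.

On $\Ev$, Lemma \ref{lem:low} applies to every minimizer, with $w=\tilde w(b)$. Indeed $\tilde w_j=-b_j$ off $U_J$. Coordinate $0$ of the last bracket in (\ref{tilt}) is at least $\sqrt n$, so $\|\tilde w\|\geq\sqrt n/2$. Also
\[\|b-\theta\|\leq\|w(b)\|\leq2(\|\tilde w\|+\sqrt{5n})\leq11\|\tilde w\|.\]
Lastly, $\tilde w(b^\alpha)=w(b^\alpha)+\alpha\nu$ for
\[\alpha=\frac{\psi x+\psi\zeta'g}{1-\psi\zeta'(\theta_W+g)}\in[-3,3],\]
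so $\M(\psi,x)\leq E_J+Cd$ by (\ref{upper}).

\emph{Step 2: derivatives of $\M$.} We work on $\Ev$. At a minimizer put $r=\bar A\tilde w$ and $q=r'\bar A\nu$. Lemma \ref{lem:low} and (E1) give $q\leq Cn$. By stationarity in $b$, coordinate $j$ of $\mathsf N'\bar A'r$ equals $0$ for $j\in J$, and equals $b_j/\gamma_j$ when $\gamma_j>0$. For the remaining $j\geq1$ we have $b_j=0$ and $j\notin S_J$. Take the inner product of $r$ with the identity
\[r=(\omega+\psi x)\bar A\nu+\bar A\mathsf N(\theta_{S_J}+\theta_J-b).\]
This gives
\[(\omega+\psi x)q=\|r\|^2+\sum_{j\notin J}\frac{b_j^2}{\gamma_j}-\sum_{j\in S_J}\frac{\theta_jb_j}{\gamma_j}\geq Q_\gamma^{U_J}(\tilde w)-s,\]
because $(b_j^2-\theta_jb_j)/\gamma_j\geq-\theta_j^2/(4\gamma_j)\geq-1$ on $S_J$. By (\ref{coercive}), $Q_\gamma^{U_J}(\tilde w)\geq cd$, while $s\leq d/K$. For large $K$ we conclude that
\begin{equation}\label{qbounds}
cd\leq q\leq Cn.
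\end{equation}

The minimizing vectors $b$ stay in a bounded set, on which the objective is uniformly Lipschitz in $(\psi,x)$. So $\M$ is Lipschitz. The objective at a fixed minimizer is a smooth function of $(\psi,x)$ that touches $\M$ from above. Hence, whenever a partial derivative of $\M$ exists at an interior value of its variable, it can be computed at any minimizer. Since $x-\zeta'\tilde w=\omega(x-\zeta'w(b))$, we get
\begin{equation}\label{derivs}
\partial_x\M=2\psi q\geq0,\qquad\partial_\psi\M=\frac{2q}\omega\,(x-\zeta'\tilde w).
\end{equation}
In particular $\M$ is non-decreasing in $x$. Since $\mathsf Nu=u-\psi(\zeta'u)\nu$,
\begin{equation}\label{defZ}
\zeta'\tilde w=Z+\psi(\zeta'u)\nu'\bar\Sigma\tilde w\leq Z+Cn\psi,\qquad Z\eqdef(\mathsf Nu)'\bar\Sigma\tilde w.
\end{equation}

\emph{Step 3: $Z$ is conditionally Gaussian.} Fix $(\psi,x)$. In this step we do not restrict to $\Ev$. Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $\mathsf B$, and let $\mathcal F$ be the $\sigma$-field generated by $\mathsf B$ and $P\bar A$. We have
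\[\mathrm{span}(A_J,\bar A\nu)=\mathrm{span}(\mathsf B,\bar A\nu)=\mathrm{span}(\mathsf B,P\bar A\nu).\]
So $\Pi_J$ and $\Pi_JA=\Pi_JPA$ are $\mathcal F$-measurable, and therefore so is the function $D_J$. Write $\tilde w(b)=w_1-\Omega b_J$, where $w_1$ depends only on $b_{J^c}$. Minimizing over $b_J$ replaces $\|\bar A\tilde w\|^2$ by $\|P\bar Aw_1\|^2$. The remaining objective in $(\gamma,b_{J^c})$ is $\mathcal F$-measurable, lower semicontinuous and coercive, so we may select an $\mathcal F$-measurable minimizer.

Let $w_2$ be the point of $w_1+\mathrm{range}(\Omega)$ that lies in the non-random subspace $\mathcal V=\{v:\Omega'\bar\Sigma v=0\}$. Then $w_2$ is $\mathcal F$-measurable, and at the selected minimizer
\[\tilde w=w_2-\Omega(\mathsf B'\mathsf B)^{-1}\mathsf B'\bar Aw_2,\qquad Z=-u_J'\Omega'\bar\Sigma\Omega(\mathsf B'\mathsf B)^{-1}\mathsf B'\bar Aw_2.\]
The restriction of $\bar A$ to $\mathcal V$ is uncorrelated with $\mathsf B$, hence independent of it, and it has i.i.d. Gaussian rows. Given $\mathsf B$, its images under $\mathsf B'$ and under $P$ are therefore independent. The latter image determines $P\bar A$, because $P\bar A\Omega=0$. It follows that, given $\mathcal F$, the variable $Z$ is centered Gaussian with variance
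\[\frac{w_2'\bar\Sigma w_2}n\,\big\|(\mathsf B'\mathsf B)^{-1/2}\Omega'\bar\Sigma\Omega u_J\big\|^2.\]
On $\Ev$ this variance is at most $C$, since $w_2'\bar\Sigma w_2\leq\tilde w'\bar\Sigma\tilde w\leq Cn$. So $\Ev$ is contained in the $\mathcal F$-measurable event that the variance is at most $C$, and
\begin{equation}\label{Ztail}
\PE\big[\mathbf 1_\Ev(Z-\tau/4)_+\big]\leq Ce^{-c\tau^2}.
\end{equation}

\emph{Step 4: integration.} Take $x=\tau$ and $\psi_\tau=c_1\tau/n$. Choose $c_1$ so small that $\psi_\tau\leq\psi_0$ and that the term $Cn\psi_\tau$ in (\ref{defZ}) is at most $\tau/4$. By (\ref{qbounds})--(\ref{defZ}) there is $c_2>0$ such that, on $\Ev$ and wherever the derivative exists,
\[\partial_\psi\M(\psi,\tau)\geq2c_2d\tau-Cn(Z-\tau/4)_+,\qquad0<\psi<\psi_\tau.\]
By (\ref{Ztail}) and Fubini's theorem,
\[\PE\Big[\mathbf 1_\Ev\int_0^{\psi_\tau}\big(2c_2d\tau-\partial_\psi\M(\psi,\tau)\big)_+\rmd\psi\Big]\leq Cn\psi_\tau e^{-c\tau^2}.\]
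By Markov's inequality, the probability that $\Ev$ holds and the integral exceeds $c_2d\tau\psi_\tau$ is at most $C(\kappa\tau)^{-1}e^{-c\tau^2}$. This has the required form, because $\kappa^{-1}\leq L\leq\tau^2$. On the rest of $\Ev$,
\[\M(\psi_\tau,\tau)\geq\M(0,\tau)+c_2d\tau\psi_\tau=\min G_J+c_1c_2\kappa\tau^2.\]
If $(\gamma,b)$ is as in the statement and $x=\zeta'w(b)$, then $G_J(\gamma,b)\geq\M(\psi_\tau,x)\geq\M(\psi_\tau,\tau)$.
\end{proof}

\subsubsection{End of the proof}
For each $J$ fix a $1/2$-net of the unit sphere of $\rset^J$ with at most $5^{|J|}$ points. Apply Lemma \ref{lem:growth} with $\tau=\sqrt N/(2M)$, for all integers $N\geq\max(t,z/2)$ such that $\tau\leq R\sqrt n$, all $J$ with $1\leq|J|\leq\min(m,4N/z)$, and all $u$ in the net. For large $K$ we have $\tau^2\geq L$, and each application fails with probability at most $Ce^{-c_3N}$ for some $c_3>0$. With $a=e^{-c_3z/16}$, the number of pairs $(J,u)$ for a given $N$ is at most
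\[\sum_{l\leq4N/z}\binom pl5^l\leq a^{-4N/z}(1+5a)^p\leq\exp\Big(\frac{c_3N}4+5pe^{-c_3z/16}\Big).\]
If $t\geq pe^{-c_3z/32}$ and $K$ is large, this is at most $e^{c_3N/2}$. So $\Ev$ and all these conclusions hold together with probability at least $1-Ce^{-n}-Ce^{-c_3t/2}$. We work on this event. For large $K$ we have $pe^{-c_3z/32}\leq ne^{L-c_3KL/32}\leq n/2$, so it is enough to treat $t\leq n/2$.

Let $\delta\in(0,1)$ be a small constant, and let $(\gamma^\circ,b^\circ)$ minimize
\begin{equation}\label{perturbed}
G(\gamma,b)-\delta\kappa\min\{\Phi_z(b-\theta),n\}.
\end{equation}
Put $h=b^\circ-\theta$. Comparing with any minimizer $(\hat\gamma,\hat\theta)$ of $G$, we find
\[\min\{\Phi_z(\hat\theta-\theta),n\}\leq\Phi_z(h),\qquad G(\gamma^\circ,b^\circ)\leq\min G+d.\]
It therefore suffices to prove $\Phi_z(h)\leq t$. By the second inequality, (\ref{coercive}) and (\ref{defR}) hold at $(\gamma^\circ,b^\circ)$. Also $\gamma^\circ$ minimizes $G(\cdot,b^\circ)$, so $\gamma_j^\circ\geq(b_j^\circ)^2$ for all $j$.

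Suppose that $\Phi_z(h)>t$. Let $J_1=\{j:h_j^2>z\}$, $k=|J_1|\geq1$, and $H=\|h_{J_1}\|^2=\Phi_z(h)+kz$. Let $J$ be the union of $J_1$ and the indices of the $k$ largest entries of $\eta=\Sigma h$ in absolute value. Then
\begin{equation}\label{sizeJ}
|J|\leq2H/z,\qquad\|h_J\|^2\leq2H,
\end{equation}
and $|J|\leq m$ for large $K$ by (\ref{defR}). By the Cauchy--Schwarz inequality and H\ref{A2},
\[H\leq M\sum_l\Big(\sum_{j\in J_1}|(\Sigma^{-1})_{jl}|\Big)\eta_l^2\leq M^2\|\eta_J\|^2.\]
The last step holds because the weights in brackets are at most $M$ and sum to at most $Mk$. So some $u$ in the net satisfies $\sqrt H/(2M)\leq u'\Sigma(\theta-b^\circ)\leq R\sqrt n$.

Let $\gamma^-$ be $\gamma^\circ$ with the coordinates in $J$ set to zero. For $j\in S_J$ we have $|h_j|\leq\sqrt z<|\theta_j|/2$, so $\gamma^-\in\Theta_J$. The integer $N=\lfloor H\rfloor$ satisfies $N\geq\max(t,z/2)$ and $|J|\leq4N/z$. Lemma \ref{lem:growth} thus gives a constant $c_4>0$, independent of $\delta$ and $K$, such that
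\begin{equation}\label{gap}
G_J(\gamma^-,b^\circ)-\min G_J\geq c_4\kappa H.
\end{equation}

We now bound the same difference from above. Let $(\gamma^*,b^*)$ minimize $G_J$, and put $h^*=b^*-\theta$. By (\ref{upper}) and Lemma \ref{lem:low}, $\|h^*\|^2\leq C_1n$ for a constant $C_1\geq1$. Moreover (\ref{coercive}) holds with $U=U_J$ for $\gamma^*$, and also for $\gamma^-$, since $Q^{U_J}_{\gamma^-}=Q^{U_J}_{\gamma^\circ}$. For either of these two vectors $\gamma$, and $v$ supported on $U_J$, (\ref{ridge}) gives
\begin{equation}\label{resolvent}
(\bar Av)'\Cg_\gamma^{-1}\bar Av\geq\min_{b\in\rset^p:\,b_J=0}Q_\gamma^{U_J}(v-b)\geq c\kappa\,(v_0^2+\|v_J\|^2).
\end{equation}
For $\gamma^-$ this implies $A_J'\Cg_{\gamma^-}^{-1}A_J\succeq c\kappa\Id$. By the matrix determinant lemma, $\log\det\Cg_{\gamma^\circ}\geq\log\det\Cg_{\gamma^-}+\sum_{j\in J}\log(1+c\kappa\gamma_j^\circ)$. Since $\gamma_j^\circ\geq(b_j^\circ)^2$ and $\kappa\geq1/L$,
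\begin{equation}\label{comp1}
G(\gamma^\circ,b^\circ)\geq G_J(\gamma^-,b^\circ)+2\sum_{j\in J}\log(1+|b_j^\circ|)-C|J|\log L.
\end{equation}
Next let the columns of $O$ be an orthonormal basis of $\mathrm{span}(A_J,\bar A\nu)$. A vector of this span is $\bar Av$, where $v$ is a multiple of $\nu$ plus a vector supported on $J$. For such $v$, (E1) and $\|\nu\|^2\leq5n$ give $\|\bar Av\|^2\leq C(v_0^2+\|v_J\|^2)$. So $O'\Cg_{\gamma^*}^{-1}O\succeq c\kappa\Id$ by (\ref{resolvent}). By the Schur complement formula,
\[\log\det\Cg_{\gamma^*}-D_J(\gamma^*)=-\log\det(O'\Cg_{\gamma^*}^{-1}O)\leq C|J|\log L.\]
Let $\gamma^+$ agree with $\gamma^*$ off $J$, with $\gamma_j^+=(b_j^*)^2$ on $J$. Each of these coordinates adds at most $\log(1+\gamma_j^+\|a_j\|^2)$ to the log-determinant. Hence
\begin{equation}\label{comp2}
G(\gamma^+,b^*)\leq\min G_J+2\sum_{j\in J}\log(1+|b_j^*|)+C|J|\log L.
\end{equation}

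The value of (\ref{perturbed}) at $(\gamma^\circ,b^\circ)$ is at most its value at $(\gamma^+,b^*)$. We have $\Phi_z(h)\leq H$ and
\[\min\{\Phi_z(h^*),n\}\geq\Phi_z(h^*)/C_1\geq\|h_J^*\|^2/C_1-|J|z.\]
Also $1+|b_j^*|\leq(1+|b_j^\circ|)(1+|h_j|)(1+|h_j^*|)$. So (\ref{comp1}) and (\ref{comp2}) give
\begin{multline*}
G_J(\gamma^-,b^\circ)-\min G_J\leq\delta\kappa\Big(H+|J|z-\frac{\|h_J^*\|^2}{C_1}\Big)\\
+2\sum_{j\in J}\big(\log(1+|h_j|)+\log(1+|h_j^*|)\big)+C|J|\log L.
\end{multline*}
Bound each logarithm in the sum by (\ref{cs}), with $\alpha=1$ and $a=C_1/(\delta\kappa)$. The terms in $\|h_J^*\|^2$ cancel. Using (\ref{sizeJ}), $z\geq KL$ and $\kappa\geq\log L/(2L)$, we obtain
\[G_J(\gamma^-,b^\circ)-\min G_J\leq5\delta\kappa H+C\frac Hz\log\frac L\delta\leq\Big(5\delta+\frac{C\log(e/\delta)}K\Big)\kappa H.\]
Choose $\delta\leq c_4/10$, and then $K$ large. This contradicts (\ref{gap}). Hence $\Phi_z(h)\leq t$, and (\ref{thm1a}) follows. \qed

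\subsection{Proof of Theorem \ref{thm2}}\label{proof:thm2}
\begin{proof}
Let $\bar z=z_\star$ in part (1) and $\bar z=z_s$ in part (2). In both cases $K_0\log(ep/s)\leq\bar z\leq n/s$. Put $B=4M$. For large $K_0$, with probability at least $1-Ce^{-cs\bar z}$,
\begin{equation}\label{sparse}
B^{-1}\Id\preceq A_T'A_T\preceq B\Id,\qquad\|A_T'\epsilon/\sigma\|^2\leq Cs\bar z,
\end{equation}
for all $T\subseteq\{1,\ldots,p\}$ with $|T|\leq3s$. This follows from (F1), the chi-square tail bound given $X$, and a union bound over at most $(ep/s)^{3s}$ sets.

Let $s\leq k\leq\min(n,p)$, and let $z'$ satisfy $K_0\log(ep/k)\leq z'\leq n/s$. We have $\log(e+p/n)\leq2\log(ep/k)$. So for large $K_0$, Theorem \ref{thm1} applies with $z=z'/(4B)$ and $t=kz$. On its event and on (\ref{sparse}),
\begin{equation}\label{scores}
\hat\theta_j^2/B\leq\lambda_j\leq B(\hat\theta_j^2+z).
\end{equation}
An index $j\notin S$ with $\lambda_j>z'$ then contributes more than $2z$ to $\Phi_z(\hat\theta-\theta)$. Hence
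\begin{equation}\label{count}
\#\{j:\lambda_j>z'\}\leq s+k/2,\qquad\|(\hat\theta-\theta)_S\|^2\leq(s+k)z.
\end{equation}
Let $T=\I_{\tilde\gamma}$. We claim that, with probability at least $1-Ce^{-cs\bar z}$,
\begin{equation}\label{three}
|T|\leq2s,\qquad\sum_{j\in S\setminus T}\lambda_j\leq2s\bar z,\qquad\|(\hat\theta-\theta)_S\|^2\leq s\bar z.
\end{equation}
In part (1) this follows from (\ref{count}) with $k=s$ and $z'=z_\star$.

In part (2), use (\ref{count}) with $z'=z_k$ for every $s\leq k\leq\min(n,p)$. Since $kz_k$ is increasing for $k\leq p$, we have $\min(kz_k,n)\geq(s\bar z+k)/2$. So the failure probabilities sum to at most $Ce^{-cs\bar z}$. The case $k=s$ gives the last bound in (\ref{three}). For $k>2s$, (\ref{count}) gives $\lambda_{(k)}\leq z_k$, so $\hat k\leq2s$. We may assume $K_0\geq3$, so that $3s\leq n$. By the definition of $\hat k$, we then have $|T|\leq\hat k$, and $\lambda_{(k)}\leq z_k$ for $|T|<k\leq\min(n,p)$. Thus $\sum_{j\in S\setminus T}\lambda_j\leq\sum_{k\leq s}z_k\leq2s\bar z$, which proves the claim.

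By (\ref{scores}) and (\ref{three}), $\|\theta_{S\setminus T}\|^2\leq Cs\bar z$. The vector $\tilde\theta$ vanishes off $T$, and
\[\tilde\theta_T-\theta_T=(A_T'A_T+\hat\Gamma_T^{-1})^{-1}\big(A_T'\epsilon/\sigma+A_T'A\theta_{S\setminus T}-\hat\Gamma_T^{-1}\theta_T\big).\]
For $j\in T$ we have $\hat\gamma_j\geq z_\star/B\geq1$ and $\hat\gamma_j\geq\hat\theta_j^2$. So $|\theta_j|/\hat\gamma_j\leq1+|\hat\theta_j-\theta_j|$, and summing over $T\cap S$ gives $\|\hat\Gamma_T^{-1}\theta_T\|^2\leq Cs\bar z$. Together with (\ref{sparse}), this yields $\|\tilde\theta-\theta\|^2\leq Cs\bar z$.
\end{proof}

\subsection{Proof of Corollary \ref{coro}}\label{proof:coro}
\begin{proof}
Apply Theorem \ref{thm1} with $t=z=z_\star/(4B)$, where $B=4M$. This is allowed for large $K_0$, since then $pe^{-cz}\leq1\leq z$. On its event, $(\hat\theta_j-\theta_j)^2\leq2z\leq z_\star$ for all $j$. Intersect it with (\ref{sparse}), so that (\ref{scores}) holds. For $j\notin S$ we get $\lambda_j\leq3Bz<z_\star$. If $|\theta_j|\geq(2+\sqrt B)\sqrt{z_\star}$, then $\hat\theta_j$ has the sign of $\theta_j$, and $\lambda_j\geq\hat\theta_j^2/B>z_\star$.
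\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{proof:prop}
\begin{proof}
For a matrix $E$ with non-zero columns, define
\[F_E(y)=\min_{\gamma\geq0}\big\{\log\det(\Id+E\Gamma E')+y'(\Id+E\Gamma E')^{-1}y\big\}.\]
Then $0\leq F_E(y)\leq\|y\|^2$. Expanding the quadratic form gives
\begin{equation}\label{shift}
F_E(y-v)\geq F_E(y)-2\|v\|\|y\|.
\end{equation}

\emph{Step 1: a shift that makes noise cheaper to fit.} We construct a fixed matrix $[E,f]$ of full column rank such that, for a standard Gaussian vector $y$,
\begin{equation}\label{gain}
2\eta\eqdef\PE F_E(y)-\PE F_E(y+f)>0.
\end{equation}
First work in $\rset^{1+k}$ and write $y=(y_0,\bar y)$. Let the columns of $E$ be the vectors $(1,u)$, with $u$ in a finite $k^{-1/2}$-net of the unit sphere of $\rset^k$, and let $f=(\sqrt k,0)$. To bound $F_E(y+f)$, use only the column whose $u$ is nearest to $\bar y/\|\bar y\|$, with variance $k$ and with coefficient $\sqrt k$ in (\ref{ridge}). This gives
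\[F_E(y+f)\leq\log(1+2k)+1+y_0^2+\big(1+\big|\|\bar y\|-\sqrt k\big|\big)^2,\]
so $\PE F_E(y+f)\leq\log k+C$.

For any $\gamma$, put $\Cg=\Id+E\Gamma E'$ and $q=(0,\bar y)'\Cg^{-1}(0,\bar y)$. Then $q\leq2y'\Cg^{-1}y+2y_0^2$. Since $\Cg_{00}=1+\sum_j\gamma_j$ and $\|\Cg\|\leq1+2\sum_j\gamma_j$, we have $2\Cg_{00}\geq\|\Cg\|\geq\|\bar y\|^2/q$. The Schur complement of $\Cg_{00}$ is the inverse of the lower right block of $\Cg^{-1}$. Its eigenvalues are at least $1$, and the largest is at least $\|\bar y\|^2/q$. Hence $\det\Cg\geq\|\bar y\|^4/(2q^2)$, and
\[F_E(y)\geq\inf_{q>0}\Big\{\log\frac{\|\bar y\|^4}{2q^2}+\frac q2-y_0^2\Big\}\geq2\log\|\bar y\|^2-y_0^2-C.\]
So $\PE F_E(y)\geq2\log k-C$, and (\ref{gain}) holds for a large fixed $k$.

Now append a square zero block below $[E,f]$. This adds the same quantity to both expectations. Then replace that block by $\delta\Id$. The function $F_E(y)$ is continuous in $(E,y)$, because the minimizing $\gamma$ stays locally bounded. By dominated convergence, (\ref{gain}) persists for a small $\delta>0$. The matrix now has full column rank. We fix it, and let the constants depend on it.

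\emph{Step 2: one false selection.} Form a block diagonal matrix from $N$ copies of $E$, and add the column $a_*=N^{-1/2}(f',\ldots,f')'$. Call the result a unit. It maps $(b_1,\ldots,b_N,b_*)$ to $(Eb_i+N^{-1/2}b_*f)_{i\leq N}$, so its singular values lie between the extreme ones of $[E,f]$. Let the response be $y=(y_1,\ldots,y_N)$, with independent standard Gaussian blocks. For large $N$, with probability at least $3/4$,
\[\sum_i\big(F_E(y_i)-F_E(y_i+f)\big)\geq\eta N,\qquad\sum_i\|y_i\|\leq CN.\]
The choice $b_*=-\sqrt N$, $\gamma_*=N$ shows that
\[\min G\leq\sum_iF_E(y_i+f)+\log(1+N\|f\|^2)+1.\]
Suppose that a minimizer has $\gamma_*\|a_*\|^2\leq z$. Then $b_*^2\|f\|^2\leq z$ by (\ref{stat}), and by (\ref{shift}),
\[\min G\geq\sum_iF_E(y_i-N^{-1/2}b_*f)\geq\sum_iF_E(y_i)-C\sqrt{zN}.\]
These bounds are incompatible for $N=\lceil C'z\rceil$ with $C'$ large. Also $\PP[|a_*'y|\geq\|f\|/2]>1/2$. So with probability at least $1/4$, we have $|a_*'y|\geq\|f\|/2$ and every minimizer gives $a_*$ a score above $z$. In that case call the unit bad.

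\emph{Step 3: many units.} Let $A$ be block diagonal with as many units as fit in $n$ rows, completed by zero rows, and let $X=\sqrt nA$. There are at least $cn/z$ units. The objective separates over them, and they are independent. By Hoeffding's inequality, at least one eighth of them are bad with probability at least $1-e^{-cn/z}$. For $z_\star\in[1,z]$, the set $T=\I_{\tilde\gamma}$ contains the added column of every bad unit, and $\hat\gamma_j\geq c$ on $T$. Therefore $|T|\geq cn/z$ and
\[\|\tilde\theta\|^2=\|(A_T'A_T+\hat\Gamma_T^{-1})^{-1}A_T'y\|^2\geq c\|A_T'y\|^2\geq cn/z.\]
Finally, normalize the columns of $A$. This leaves the scores unchanged, and changes the singular values and $\|\tilde\theta\|$ by bounded factors.
\end{proof}

\end{document}
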